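# Optimal Prediction Rates for Split Regularized Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We sharpen the consistency theorem of Christidis, Lakshmanan, Smucler and Zamar for split regularized regression (SplitReg). Their bound applies to global minimizers, needs a sparsity penalty of order at least $\sqrt{\log p/n}$, and worsens as models are added. We prove an inequality that contains theirs and shows that diversity divides the number of predictors by an effective number of models. With enough models, SplitReg with the Lasso penalty attains the minimax rate, in the worst case over designs, under joint $\ell_1$ and $\ell_2$ constraints on the coefficients. When a fixed proportion of the predictors have effects of comparable size, the rate improves from $\sqrt{\log p/n}$ to $1/\sqrt n$, on every design and for every $p$. No tuning of the Lasso, or of a bounded number of split Lasso models, achieves this. Our rates also hold for the output of warm-started coordinate descent, although we show that the objective function can have inconsistent local minimizers.

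## 1 Introduction

Let $\mathbf y=\mathbf X\beta_0+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2\mathbf I_n)$ and $\mathbf X\in\mathbb R^{n\times p}$ is a fixed design, that is, a matrix whose columns have squared norm $n$. Our aim is to estimate $\mathbf X\beta_0$ when $p$ is large and the predictors may be arbitrarily correlated.

In this setting the Lasso (Tibshirani 1996) has prediction error of order at most $\sigma R\sqrt{\log p/n}$ when $\|\beta_0\|_1\le R$. Faster rates are available under conditions on the design (Bühlmann and van de Geer 2011). Without such conditions, $\log p$ can be replaced by $\log\{ep\sigma/(R\sqrt n)\}$, and this is optimal over the $\ell_1$ ball (Rigollet and Tsybakov 2011; Bellec 2019). For fixed $\sigma$ and $R$ and $p\ge n$, the two logarithms have the same order.

SplitReg was introduced by Christidis, Lakshmanan, Smucler and Zamar (2020), henceforth CLSZ. It fits $G$ penalized models jointly, discourages them from sharing variables, and averages them. Theorem 1 of CLSZ bounds the error of a global minimizer by the usual bound for the base estimator plus a term that increases with $G$ and with the diversity penalty. Christidis, Van Aelst and Zamar (2021) prove consistency for a logistic version, also assuming $\log p/n\to0$. These results do not show a gain from splitting. Evidence of a gain comes from simulations, covariance bounds and stylized examples (CLSZ; Christidis, Van Aelst and Zamar 2018). There is also the related finding of LeJeune, Javadi and Baraniuk (2020) that, for Gaussian designs, averages of least squares fits on random subsets behave like ridge regression.

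This leaves two questions: *does splitting improve the rate of the base estimator, and is the improvement available to the solution that is actually computed?* We answer both in the affirmative, for arbitrary designs. The resulting rate cannot be improved by any estimator in terms of $\|\beta_0\|_1$ and $\|\beta_0\|_2$, the two quantities in the bound of CLSZ.

Section 2 recalls the method and studies its global and local minimizers. Section 3 analyzes the algorithm. Section 4 states the main theorems, and Section 5 discusses their limitations. All proofs are in Appendix A. Throughout, $c$ and $C$ denote positive absolute constants.

## 2 Split-Regularized Regression (SplitReg)

For $B=(\beta^1,\dots,\beta^G)\in\mathbb R^{p\times G}$, the SplitReg objective function is
$$
O(B)=\sum_{g=1}^G\{L(\beta^g)+\lambda_sP_s(\beta^g)\}+\frac{\lambda_d}{2}D(B),\qquad
D(B)=\sum_{g=1}^G\sum_{h\ne g}\sum_{j=1}^p|\beta^g_j||\beta^h_j|.
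$$
Here $L(b)=\|\mathbf y-\mathbf Xb\|_2^2/(2n)$, and $P_s(b)=\alpha\|b\|_1+(1-\alpha)\|b\|_2^2/2$ is the elastic net penalty (Zou and Hastie 2005). We take $\alpha\in(0,1]$, $\lambda_s>0$ and $\lambda_d\ge0$. The error of the pooled fit is
$$
\mathcal E(B)=\frac1{2n}\Big\|\frac1G\sum_{g=1}^G\mathbf X\beta^g-\mathbf X\beta_0\Big\|_2^2 .
$$
CLSZ prove that if $\alpha\lambda_s\ge\sigma\sqrt{(t^2+2\log p)/n}$, then with probability at least $1-2e^{-t^2/2}$ every global minimizer satisfies
$$
\mathcal E(\hat B)\le\alpha\lambda_s\|\beta_0\|_1+\lambda_sP_s(\beta_0)+\frac{(G-1)\lambda_d}2\|\beta_0\|_2^2. \tag{1}
$$

Our analysis has two parts. We first bound the excess objective
$$F(B)=O(B)/G-L(\beta_0)$$
deterministically, and then convert this into a bound on $\mathcal E(B)$. For global minimizers, the cost of diversity stops growing once $\lambda_d$ reaches $1+(1-\alpha)\lambda_s$. This is the value at which CLSZ found that two models separate under an orthogonal design.

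**Proposition 1.** *Every global minimizer of $O$ satisfies*
$$
F(\hat B)\le\Gamma_{\rm glob}:=\lambda_sP_s(\beta_0)+\frac{G-1}2\min\{\lambda_d,\,1+(1-\alpha)\lambda_s\}\,\|\beta_0\|_2^2 .
$$

The design enters our results only through a number $K\ge1$ such that
$$
\|v\|_2^2\le\frac Kn\big(\|\mathbf Xv\|_2^2+\|v\|_1^2\big)\quad\text{for all }v\in\mathbb R^p. \tag{2}
$$
The following choices are available.

1. For every design we may take $K=n$, so (2) is not a restriction.
2. If $\mathbf X'\mathbf X/n$ has smallest eigenvalue $\phi>0$, we may take $K=1/\phi$.
3. Suppose the rows are independent $N(0,\Sigma)$ vectors, where $\Sigma$ is a correlation matrix with smallest eigenvalue $\phi>0$. Raskutti, Wainwright and Yu (2010) show that, with probability at least $1-Ce^{-cn}$, every $v$ satisfies $\|\mathbf Xv\|_2/\sqrt n\ge\|\Sigma^{1/2}v\|_2/4-9\sqrt{\log p/n}\,\|v\|_1$. Hence we may take $K=C\log(ep)/\phi$. Normalizing the columns only changes the constants if $\log p=o(n)$.

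### 2.1 The case of four correlated predictors

For several non-convex estimators, local minimizers are known to be accurate under curvature conditions on the design (Loh and Wainwright 2015; Takada, Suzuki and Fujisawa 2018). The next example shows that (1) does not extend to all local minimizers, even up to a constant. It uses nearly collinear pairs of columns, as do the lower bounds of Zhang, Wainwright and Jordan (2017).

**Proposition 2.** *Let $G\ge2$, $n\ge3$ and $\theta=\max\{2\alpha\lambda_s,\sqrt{(1-\alpha)\lambda_s/2}\}$. Suppose that $\theta\le1/20$ and $\lambda_d\ge25\theta$, and let $\beta_0=(1,-1,1,-1)'/2$. There is a design with $p=4$ such that, with probability at least $1-2\exp\{-n/(250\sigma^2)\}$, $O$ has a strict local minimizer $B$ with $\mathcal E(B)\ge1/50$. This $B$ is also a coordinate-wise minimizer.*

For example, take $G$ fixed, $\alpha=1$, $\lambda_s=\sigma\sqrt{2\log n/n}$ and $\lambda_d=50\lambda_s$. The right side of (1) tends to zero, but this local minimizer is inconsistent.

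## 3 Computing SplitReg

By Proposition 2, a guarantee covering all values of $\lambda_d$ must use the way the solution is reached. For fixed $\lambda_d$, CLSZ start from the null solution and lower the sparsity penalty along a geometric grid. At each grid point they run coordinate descent from the previous solution. Write $O_\nu$ and $F_\nu$ for $O$ and $F$ with $\lambda_s$ replaced by $\nu$.

Fix $q\in(1,2]$. We call $\hat B$ a *path solution* if there are levels $\nu_0>\dots>\nu_m\ge\nu_{m+1}=\lambda_s$ and matrices $B_0=0,B_1,\dots,B_m=\hat B$, all possibly data dependent, such that:

1. $\nu_k\le q\nu_{k+1}$ for $0\le k\le m$;
2. $B_k$ is a coordinate-wise minimizer of $O_{\nu_k}$ for $0\le k\le m$;
3. $O_{\nu_k}(B_k)\le O_{\nu_k}(B_{k-1})$ for $1\le k\le m$.

Coordinate descent never increases the objective, and its limit points are coordinate-wise minimizers (Tseng 2001, Theorem 4.1; CLSZ, Proposition 4). The grid of CLSZ has ratio at most $10^{4/99}<1.1$. Their procedure therefore returns a path solution with $q=1.1$, provided each run is taken to convergence and the grid is continued to its last point not below $\lambda_s$.

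**Proposition 3.** *Let $\hat B$ be a path solution.*

*(a) For all values of the tuning parameters,*
$$
F(\hat B)\le\Gamma_{\rm path}:=q\big\{\lambda_sP_s(\beta_0)+(G-1)\lambda_d\|\beta_0\|_1\|\beta_0\|_\infty\big\}.
$$

*(b) If $\alpha=1$, $\lambda_d\le1/K$ and $\|\beta_0\|_1\le n\lambda_s$, then*
$$
F(\hat B)\le4\lambda_s\|\beta_0\|_1+7G\lambda_d\|\beta_0\|_2^2+\frac{\|\beta_0\|_1L(\beta_0)}{n\lambda_s}.
$$

When the non-zero coefficients have comparable sizes, $\|\beta_0\|_1\|\beta_0\|_\infty$ has the same order as $\|\beta_0\|_2^2$. Warm starts were used to analyze separable non-convex penalties by Wang, Liu and Zhang (2014) and Zhao, Liu and Zhang (2018), under sparse eigenvalue conditions. Proposition 3 needs no such condition.

## 4 A sharper consistency result

Define the *effective number of models* as
$$G_*=\max\{1,\;G\min(\lambda_d,1/K)\}.$$

**Theorem 1.** *Write $\alpha\lambda_s=\sigma\sqrt{2\ell/n}$, where $\ell>0$ is arbitrary. There is a random variable $\Delta\ge0$ such that, for every realization of the errors, every $\Gamma\ge0$ and every $B$ with $F(B)\le\Gamma$,*
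$$
\sqrt{\mathcal E(B)}\le\sqrt{\alpha\lambda_s\|\beta_0\|_1+\Gamma}+\Delta . \tag{3}
$$
*In particular, (3) holds for all global minimizers with $\Gamma=\Gamma_{\rm glob}$, and for all path solutions with $\Gamma=\Gamma_{\rm path}$. We have $P(\Delta=0)\ge1-pe^{-\ell}$. If $1\le\ell\le n$, then*
$$
E\Delta^2\le Ce^{-\ell}\left(\frac{\sigma^2}n\,\frac p{G_*}+\frac{\sigma\|\beta_0\|_1}{\sqrt n}\right). \tag{4}
$$

Taking $\ell\ge\log p+t^2/2$ recovers (1) with the same constants, and with $\lambda_d$ replaced by $\min\{\lambda_d,1+(1-\alpha)\lambda_s\}$. The main novelty is (4), in which $p$ appears only through $p/G_*$. A predictor that is spuriously correlated with the errors can be used by one model at no cost in diversity, but the other models must pay to use it too. Its effect is diluted in the average, so a smaller sparsity penalty suffices.

### 4.1 The number of models

Let $\Theta=\{\beta:\|\beta\|_1\le R,\ \|\beta\|_2\le r\}$ and put
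$$s=R^2/r^2,\qquad\rho=R\sqrt n/\sigma .$$
Thus $s$ plays the role of the number of active predictors. We assume $s\le p$ and $\rho\le p$. The first condition loses nothing, since $\|\beta\|_1\le\sqrt p\|\beta\|_2$. If the second fails, least squares already has risk below $\sigma R/\sqrt n$. For $x\in(0,\infty]$ define
$$
\ell(x)=\log\frac{ep}{\max\{\rho,\min(s,x\rho)\}},\qquad\psi(x)=\sigma R\sqrt{\frac{\ell(x)}n}.
$$
The function $\psi$ is non-increasing, $\psi(1)$ is the rate for the $\ell_1$ ball, and $\psi(x)=\psi(\infty)$ for $x\ge s/\rho$. Our lower bounds assume
$$
4\sqrt{\ell(x)}\le\rho\le n/\sqrt{\ell(x)}. \tag{5}
$$
Outside this range, one of the trivial predictions $0$ and $\mathbf y$ has risk $O(\psi(x))$.

**Theorem 2.**

*(a) Consider any design and any $G\ge1$, with $\rho\le n$ and $\ell(G/K)\le n$. Take*
$$
\alpha=1,\qquad\lambda_s=\sigma\sqrt{2\ell(G/K)/n},\qquad\lambda_d=\min\{1/K,\ s/(G\rho)\}.
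$$
*If $\hat B$ is a global minimizer or a path solution, then*
$$\sup_{\beta_0\in\Theta}E\,\mathcal E(\hat B)\le C\psi(G/K).$$
*For $G\ge Ks/\rho$ the right side is*
$$
C\psi(\infty)=C\sigma R\sqrt{\frac1n\log\frac{ep}{\max(\rho,s)}} .
$$

*(b) If (5) holds at $x=\infty$, there is a design on which every estimator $\hat f$ of $\mathbf X\beta_0$ satisfies*
$$\sup_{\beta_0\in\Theta}E\,\frac1{2n}\|\hat f-\mathbf X\beta_0\|_2^2\ge c\psi(\infty).$$

*(c) If $G\le s/\rho$ and (5) holds at $x=G$, there are a design and a $\beta_0\in\Theta$ with the following property. With probability at least $1/16$, simultaneously for all $\alpha,\lambda_s,\lambda_d$ with $(1-\alpha)\lambda_s\le1$, every global minimizer satisfies $\mathcal E(\hat B)\ge c\psi(G)$.*

Parts (a) and (b) identify the minimax rate over $\Theta$, in the worst case over designs, and show that SplitReg attains it. Part (c) shows that a large number of models is needed. It covers data-driven tuning, and it includes the Lasso as the case $G=1$, $\alpha=1$.

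To illustrate, let $\sigma=R=1$, $p\ge n$ and $s=\zeta p$ for a fixed proportion $\zeta$. The bound (1) is at best of order $\sqrt{\log p/n}$. By (a), any $G\ge\zeta p\sqrt n$ gives
$$E\,\mathcal E(\hat B)\le C\sqrt{\log(e/\zeta)/n}$$
on every design, however large $p$ is. By (c), for fixed $G$ and $\log p\le n/20$, the worst-case error remains of order at least $\sqrt{\log p/n}$. In particular, when $\log p$ is close to $n/20$, the optimally tuned Lasso can be inconsistent while SplitReg has error $O(n^{-1/2})$.

## 5 Discussion

We have shown that splitting removes a logarithmic factor that the base Lasso cannot avoid, and that the computed solution shares this gain. The gain requires $s>\rho$, meaning that individual coefficients are typically smaller than $\sigma/\sqrt n$. This agrees with the observation of CLSZ that SplitReg helps most when many variables are active.

The number of models needed for the optimal rate is large, though polynomial in $n$ and $p$ for fixed $R/\sigma$. We have not determined it exactly. Since $\ell(G/K)\le\ell(G)+\log\min(G,K)$, our upper and lower bounds match when $\log\min(G,K)=O(\ell(G))$. They also match when $G\ge Ks/\rho$. In the remaining range they differ by a factor of at most $K$ inside the logarithm.

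We do not claim that SplitReg beats every elastic net. A single model with a heavy ridge penalty, $(1-\alpha)\lambda_s=s/\rho$, is outside the scope of Theorem 2(c), and that penalty absorbs the excesses $w_j$ in our proof directly. Our results say that diversity provides the same protection while each model remains a weighted Lasso fit.

Finally, the tuning in Theorem 2(a) depends on $\sigma$, $R$ and $r$. Our upper bounds do not cover cross-validation or warm starts along the grid for $\lambda_d$.

## Appendix A: Proofs

We write $\lambda=\alpha\lambda_s$, $\mu=(1-\alpha)\lambda_s$ and $\tau=\sigma/\sqrt n$. The matrix $\mathbf Z=\mathbf X/\sqrt n$ has unit columns, and $\eta=\varepsilon/\sqrt n$ has law $N(0,\tau^2\mathbf I_n)$. The symbol $\operatorname{av}$ denotes the average over $g=1,\dots,G$. Given $B$, put
$$
v^g=\beta^g-\beta_0,\qquad u^g=\mathbf Zv^g,\qquad V=\tfrac12\operatorname{av}\|u^g\|_2^2,\qquad S_j=\sum_g|\beta^g_j| .
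$$
By convexity, $\mathcal E(B)\le V$. We use the bound $P(|N(0,1)|>x)\le e^{-x^2/2}$ for $x\ge0$. All the designs we construct have rank below $n$, so they can be rotated to have centered columns.

### Proof of Proposition 1

We use Maurey's random sampling argument (Pisier 1981). Independently for each $j$, choose a model uniformly at random. Give variable $j$ the coefficient $G\beta_{0,j}$ in that model and zero in the others. Then $D(B)=0$.

The coordinates of $\beta^g$ are independent, with means $\beta_{0,j}$ and variances $(G-1)\beta_{0,j}^2$. Taking expectations over the assignment gives
$$
EL(\beta^g)=L(\beta_0)+\tfrac{G-1}2\|\beta_0\|_2^2,\qquad E\|\beta^g\|_1=\|\beta_0\|_1,\qquad E\|\beta^g\|_2^2=G\|\beta_0\|_2^2 .
$$
Hence some assignment has $F(B)\le\lambda_sP_s(\beta_0)+(G-1)(1+\mu)\|\beta_0\|_2^2/2$. The matrix $(\beta_0,\dots,\beta_0)$ used by CLSZ gives the same bound with $\lambda_d$ in place of $1+\mu$. ∎

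### Proof of Proposition 2

Let $\mathbf e_1,\mathbf e_2$ be orthonormal and let $\gamma=\sqrt{1-\theta^2}\ge0.998$. Take the columns of $\mathbf Z$ to be
$$
\gamma\mathbf e_1+\theta\mathbf e_2,\qquad-\gamma\mathbf e_1+\theta\mathbf e_2,\qquad\gamma\mathbf e_2+\theta\mathbf e_1,\qquad-\gamma\mathbf e_2+\theta\mathbf e_1 .
$$
Then $\mathbf Z\beta_0=\gamma(\mathbf e_1+\mathbf e_2)$. With the stated probability, $|\mathbf e_i'\eta|\le0.09$ for $i=1,2$, so that $y_i^*:=\mathbf e_i'\mathbf y/\sqrt n$ lies in $[0.9,1.1]$. On this event define
$$
t_i=\frac{\gamma y_i^*}{2\gamma^2+\mu},\qquad M_i=\frac{\theta y_i^*-\lambda}{2\theta^2+\mu}.
$$
Let $\beta^1=(M_2+t_1,M_2-t_1,0,0)'$ and $\beta^2=(0,0,M_1+t_2,M_1-t_2)'$, and let the other models be null.

We have $\lambda\le\theta/2$ and $\mu\le2\theta^2$, with equality in at least one. The inequalities give $M_i\ge1/(10\theta)$. Since $0<t_i\le1\le1/(20\theta)$, the four non-zero entries are at least $1/(20\theta)$. The equality gives $2\theta M_i\le\max(y_i^*-1/2,\ y_i^*/2)\le0.6$. Also $2\gamma t_i\le y_i^*$.

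The first model has fit $\mathbf Z\beta^1=2\gamma t_1\mathbf e_1+2\theta M_2\mathbf e_2$, and
$$
\pm\gamma(y_1^*-2\gamma t_1)+\theta(y_2^*-2\theta M_2)=\lambda+\mu(M_2\pm t_1).
$$
Thus the derivatives of $O$ in its two non-zero entries vanish. The same holds for the second model.

The residual of each model has coordinates in $[0,1.1]$ along $\mathbf e_1$ and $\mathbf e_2$. Its inner product with any column of $\mathbf Z$ is therefore at most $1.1(\gamma+\theta)<1.16$ in absolute value. Each zero entry of $B$ carries an $\ell_1$ weight of at least $\lambda_d/(20\theta)\ge1.25$ from the diversity penalty. As $O$ is convex in each entry, $B$ is a coordinate-wise minimizer.

Now perturb the non-zero entries by a small vector $a$ and the zero entries by a small vector $b$. The objective increases by at least
$$Q(a)+0.09\|b\|_1-O\big(\|b\|_1(\|a\|_1+\|b\|_1)\big).$$
The quadratic form $Q$ is positive definite, because each of the two models uses linearly independent columns. So $B$ is a strict local minimizer.

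Finally, both coordinates of the pooled fit are at most $(1.1+0.6)/2=0.85$. Hence $\mathcal E(B)\ge(0.998-0.85)^2>1/50$. ∎

### Proof of Proposition 3

Write $P_0=P_s(\beta_0)$ and $L_0=L(\beta_0)$. Let $B$ be a coordinate-wise minimizer of $O_\nu$, where $\nu\ge\lambda_s$. As a function of model $g$ alone, $O_\nu$ equals, up to a constant,
$$
\phi_g(b)=L(b)+\nu P_s(b)+\lambda_d\sum_j(S_j-|\beta_j^g|)|b_j| .
$$
This is a convex quadratic plus a separable convex function, so coordinate-wise optimality gives $0\in\partial\phi_g(\beta^g)$. Expanding $L$ around $\beta^g$ yields
$$
\phi_g(\beta^g)+\tfrac12\|u^g\|_2^2\le\phi_g(\beta_0). \tag{6}
$$
Put $J=V+\lambda_dD(B)/(2G)$ and $Y=\lambda_d\sum_jS_j|\beta_{0,j}|$. Averaging (6) over $g$ gives
$$
F_\nu(B)+J\le\nu P_0+\tfrac{G-1}G\,Y. \tag{7}
$$

Call $B$ *small* if $\operatorname{av}P_s(\beta^g)\le qP_0$. Suppose that $\Xi$ does not depend on $\nu$ and that, for all $\nu\ge\lambda_s$,
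$$
F_\nu(B)\le\nu P_0+\Xi\quad\text{for every small coordinate-wise minimizer $B$ of $O_\nu$.} \tag{8}
$$
We show by induction that $F_{\nu_{k+1}}(B_k)\le q\nu_{k+1}P_0+\Xi$ for $0\le k\le m$. If $B_k$ is small, as $B_0$ is, then
$$F_{\nu_{k+1}}(B_k)\le F_{\nu_k}(B_k)\le\nu_kP_0+\Xi\le q\nu_{k+1}P_0+\Xi .$$
Otherwise $k\ge1$, and the descent property and the induction hypothesis give
$$
F_{\nu_{k+1}}(B_k)\le F_{\nu_k}(B_k)-(\nu_k-\nu_{k+1})qP_0\le F_{\nu_k}(B_{k-1})-(\nu_k-\nu_{k+1})qP_0\le q\nu_{k+1}P_0+\Xi .
$$
Taking $k=m$, we obtain $F(\hat B)\le q\lambda_sP_0+\Xi$. It remains to verify (8).

*(a)* If $B$ is small, then $\operatorname{av}\|\beta^g\|_1\le q\|\beta_0\|_1$ or $\operatorname{av}\|\beta^g\|_2^2\le q\|\beta_0\|_2^2$. Apply Hölder's inequality in the first case. In the second, apply the Cauchy–Schwarz inequality and $\|\beta_0\|_2^2\le\|\beta_0\|_1\|\beta_0\|_\infty$. Either way,
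$$\operatorname{av}\sum_j|\beta_j^g||\beta_{0,j}|\le q\|\beta_0\|_1\|\beta_0\|_\infty .$$
By (7), condition (8) holds with $\Xi=q(G-1)\lambda_d\|\beta_0\|_1\|\beta_0\|_\infty$.

*(b)* Put $R_0=\|\beta_0\|_1$, $\Lambda=G\lambda_d\|\beta_0\|_2^2$ and $H=2\lambda_sR_0+R_0L_0/(n\lambda_s)$. From (6) we have $\nu\|\beta^g\|_1\le L_0+\nu R_0+Y$. Hence $\|v^g\|_1\le2R_0+(L_0+Y)/\lambda_s$ for every $g$. If $B$ is small, we also have $\operatorname{av}\|v^g\|_1\le3R_0$. Since $R_0\le n\lambda_s$, these two bounds give
$$\operatorname{av}\|v^g\|_1^2/n\le3H+3Y .$$
By (2) and $\lambda_dK\le1$,
$$
\lambda_d\operatorname{av}\|\beta^g\|_2^2\le2\Lambda+2\lambda_d\operatorname{av}\|v^g\|_2^2\le2\Lambda+4V+6H+6Y .
$$
Now $\sum_jS_j^2=D(B)+\sum_g\|\beta^g\|_2^2$, so the Cauchy–Schwarz inequality gives
$$Y^2\le\Lambda\,(4J+2\Lambda+6H+6Y).$$
Using $\sqrt{ab}\le3a+b/12$ and rearranging, we get $Y\le\frac{19}3\Lambda+\frac23J+H$. By (7), condition (8) holds with $\Xi=7\Lambda+H$. The result follows because $q\le2$. ∎

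### Proof of Theorem 1

Let $A=\lambda\|\beta_0\|_1+\Gamma$. We have $L(\beta^g)-L(\beta_0)=\frac12\|u^g\|_2^2-\eta'u^g$ and $\lambda_sP_s(\beta^g)\ge\lambda\|v^g\|_1-\lambda\|\beta_0\|_1$. So $F(B)\le\Gamma$ implies
$$
V\le A+\operatorname{av}\big(\eta'u^g-\lambda\|v^g\|_1\big)-\frac{\lambda_d}{2G}D(B). \tag{9}
$$
This is the basic inequality used by CLSZ, with the diversity term retained. We bound its right side in two ways. Both use the fact that, for $a,b\ge0$, the inequality $V\le a+b\sqrt V$ implies $\sqrt V\le\sqrt a+b$.

*Step 1: a bound that ignores diversity.* Let $\mathcal C=\{x\in\mathbb R^n:\|\mathbf Z'x\|_\infty\le\lambda\}$ and $\Delta_0=\sqrt2\operatorname{dist}(\eta,\mathcal C)$. Projecting $\eta$ onto $\mathcal C$ shows that
$$\eta'u^g\le\lambda\|v^g\|_1+\operatorname{dist}(\eta,\mathcal C)\|u^g\|_2 .$$
Then (9) gives $V\le A+\Delta_0\sqrt V$, so $\sqrt V\le\sqrt A+\Delta_0$. By a union bound, $P(\Delta_0=0)\ge1-pe^{-\ell}$.

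Šidák's (1967) inequality states that a centered Gaussian vector lies in a symmetric box with probability at least the product of the marginal probabilities. Thus $P(\eta\in\mathcal C)\ge(1-e^{-\ell})^p$. Talagrand's (1996) inequality states that any law $Q$ can be coupled with $N(0,\tau^2\mathbf I_n)$ with mean squared distance at most $2\tau^2\,\mathrm{KL}(Q\,\|\,N(0,\tau^2\mathbf I_n))$. Take $Q$ to be the law of $\eta$ conditioned on $\mathcal C$. For $\ell\ge1$ we obtain
$$
E\Delta_0^2\le4\tau^2\log\frac1{P(\eta\in\mathcal C)}\le8\tau^2pe^{-\ell}. \tag{10}
$$

*Step 2: a bound that uses diversity.* Assume $\lambda_d>0$ and $1\le\ell\le n$. Let $z=\sqrt{2\ell}$, so that $\lambda=\tau z$. Put
$$
\xi=\mathbf Z'\eta,\qquad w_j=(|\xi_j|-\lambda+\tau/z)_+,\qquad\chi=\max\{1,\ z\|\eta\|_2/\sigma\}.
$$
Keeping track of noise correlations that exceed the penalty is familiar from the analysis of the Lasso (Sun and Zhang 2013; Bellec, Lecué and Tsybakov 2018). Here we divide these excesses among the models.

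Assign each variable $j$ to one model in which $|\beta^g_j|$ is largest. This defines a partition $I_1,\dots,I_G$ of the variables. Let
$$W_g^2=\sum_{j\in I_g}w_j^2,\qquad T_j=S_j-\max_g|\beta^g_j| .$$
Since $S_j-|\beta^g_j|\ge T_j$ for every $g$,
$$
D(B)=\sum_j\sum_g|\beta^g_j|(S_j-|\beta^g_j|)\ge\sum_jS_jT_j\ge\sum_jT_j^2 . \tag{11}
$$
We claim that, for every $g$,
$$
\eta'u^g-\lambda\|v^g\|_1\le\sum_{j\notin I_g}w_j|v^g_j|+\chi\sqrt K\,W_g\|u^g\|_2 . \tag{12}
$$
If $\sqrt KW_g>\sigma/z$, then $\|\eta\|_2\le\chi\sqrt KW_g$, and (12) follows from the Cauchy–Schwarz inequality. If $\sqrt KW_g\le\sigma/z$, then (2) gives
$$
\sum_{j\in I_g}w_j|v_j^g|\le\sqrt KW_g\Big(\|u^g\|_2+\frac{\|v^g\|_1}{\sqrt n}\Big)\le\sqrt KW_g\|u^g\|_2+\frac\tau z\|v^g\|_1 .
$$
In this case (12) follows from $\eta'u^g=\xi'v^g\le(\lambda-\tau/z)\|v^g\|_1+\sum_jw_j|v_j^g|$.

We now average (12) over $g$. By (11) and $w_jT_j\le\lambda_dT_j^2/2+w_j^2/(2\lambda_d)$,
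$$
\operatorname{av}\sum_{j\notin I_g}w_j|v_j^g|\le\frac1G\sum_jw_jT_j+\sum_jw_j|\beta_{0,j}|\le\frac{\lambda_d}{2G}D(B)+\frac{\|w\|_2^2}{2G\lambda_d}+\sum_jw_j|\beta_{0,j}| .
$$
Since $\sum_gW_g^2=\|w\|_2^2$, we also have $\operatorname{av}W_g\|u^g\|_2\le\|w\|_2\sqrt{2V/G}$. On substituting in (9), the diversity terms cancel. We obtain $\sqrt V\le\sqrt A+\Delta_1$, where
$$
\Delta_1=\Big(\frac{\|w\|_2^2}{2G\lambda_d}+\sum_jw_j|\beta_{0,j}|\Big)^{1/2}+\chi\|w\|_2\sqrt{\frac{2K}G}.
$$
This variable depends on neither $B$ nor the partition.

*Step 3: moments.* Let $\varphi$ be the standard normal density and $z_1=z-1/z$. We have $z_1\ge z/2$ and $\varphi(z_1)\le e^{1-\ell}$. Also $\varphi(z_1+x)\le\varphi(z_1)e^{-z_1x}$ for $x\ge0$. As $\xi_j\sim N(0,\tau^2)$, for $i=1,2,4$ we get
$$
Ew_j^i=2\tau^i\int_0^\infty x^i\varphi(z_1+x)\,dx\le C\tau^ie^{-\ell}z^{-i-1}.
$$
The variable $\|\eta\|_2^2-\xi_j^2$ is independent of $\xi_j$ and has mean at most $\sigma^2$. Moreover $|\xi_j|\le\lambda+w_j$, $\lambda^2\le2\sigma^2$ and $\tau\le\sigma$. Therefore
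$$
E\chi^2w_j^2\le(1+z^2)Ew_j^2+\frac{2z^2}{\sigma^2}\big(\lambda^2Ew_j^2+Ew_j^4\big)\le C\tau^2e^{-\ell}.
$$
Summing over $j$ gives
$$
E\Delta_1^2\le Ce^{-\ell}\Big\{\frac{\tau^2p}G\Big(\frac1{\lambda_d}+K\Big)+\tau\|\beta_0\|_1\Big\}. \tag{13}
$$

Set $\Delta=\min(\Delta_0,\Delta_1)$ when Step 2 applies, and $\Delta=\Delta_0$ otherwise. Then (3) holds and $P(\Delta=0)\ge1-pe^{-\ell}$. If $G_*=1$, then (4) follows from (10). If $G_*>1$, it follows from (13), because $(1/\lambda_d+K)/G\le2/G_*$. ∎

### Proof of Theorem 2

*(a)* Let $\ell=\ell(G/K)\ge1$, and recall that $R=\rho\tau$. The choice of $\lambda_d$ gives
$$
G\lambda_dr^2\le\tau R,\qquad\rho\,G_*=\max\{\rho,\min(s,G\rho/K)\}=pe^{1-\ell}.
$$
Hence $\tau^2pe^{-\ell}/G_*=\tau R/e$, and (4) gives $E\Delta^2\le C\tau R$.

We have $\|\beta_0\|_1\le\rho\tau\le n\lambda_s$. So Propositions 1 and 3(b) show that global minimizers and path solutions both satisfy
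$$F(\hat B)\le\Gamma:=4\lambda_sR+7\tau R+RL(\beta_0)/(n\lambda_s).$$
Since $EL(\beta_0)=\sigma^2/2$ and $\lambda_s\ge\tau$, we have $E\Gamma\le12\lambda_sR$. By (3),
$$E\,\mathcal E(\hat B)\le2\lambda_sR+2E\Gamma+2E\Delta^2\le C\tau R\sqrt\ell .$$

*Construction for (b) and (c).* Let $x=\infty$ in (b) and $x=G$ in (c). Put
$$d=\lfloor\ell(x)\rfloor,\qquad k=\lfloor\rho/(4\sqrt d)\rfloor,\qquad a=\tau\sqrt d .$$
By (5) we have $k\ge1$, and
$$
k\le\rho/4,\qquad ka\le R/4,\qquad kd\le n/4,\qquad ka^2\ge\psi(x)/12,\qquad 2^d\le2e^{\ell(x)-1}. \tag{14}
$$
Split $kd$ of the coordinates of $\mathbb R^n$ into $k$ blocks of size $d$. A *cube vector* has entries $\pm1/\sqrt d$ on one block and zeros elsewhere. There are $k2^d$ of them. Note that $\beta_0\in\Theta$ whenever $\|\beta_0\|_1\le R$ and $\|\beta_0\|_\infty\le R/s$.

*(b)* Let $\bar s=\max(\rho,s)$. By (14), $2^d\le2p/\bar s$, so $k2^d\le p/2$. Let $\mathbf Z$ contain $m=\lfloor p/(k2^d)\rfloor\ge\bar s/(4k)$ copies of each cube vector, and fill any remaining columns with further copies.

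For $\omega\in\{\pm1\}^{kd}$, choose in each block the cube vector whose signs agree with $\omega$, and give $m$ of its copies the coefficient $a/m$. The resulting $\beta_0$ lies in $\Theta$, since $\|\beta_0\|_1=ka\le R$ and $a/m\le4ka/\bar s\le R/s$. Moreover $\mathbf Z\beta_0$ equals $\tau\omega$ on the $kd$ coordinates and zero elsewhere.

Following Assouad (1983), let $\omega$ be uniform. The coordinates of $\mathbf y/\sqrt n$ are independent, and the only one that depends on $\omega_i$ has law $N(\tau\omega_i,\tau^2)$. Any estimator therefore gets the sign of $\omega_i$ wrong with probability at least $\Phi(-1)$, where $\Phi$ is the standard normal distribution function. Each wrong sign contributes at least $\tau^2/2$ to the loss. The Bayes risk is thus at least $\Phi(-1)ka^2/2\ge c\psi(\infty)$.

*(c)* Here $2^d\le2p/(G\rho)$, so $Gk2^d\le p/2$. Let $\mathbf Z$ contain $G$ copies of each cube vector, all with true coefficient zero.

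Take $k$ further coordinate vectors $\mathbf e_1,\dots,\mathbf e_k$, which is possible because $kd+k\le n/2$. Include $m=\lfloor p/(2k)\rfloor\ge p/(4k)$ copies of each, with true coefficient $a/m\le R/p\le R/s$. Fill any remaining columns with copies of $\mathbf e_1$ having true coefficient zero. Then $\beta_0\in\Theta$ and $\mathbf Z\beta_0=a\sum_i\mathbf e_i$.

Let $\tilde\eta$ be the restriction of $\eta$ to the $kd$ block coordinates. Consider the event
$$
\|\tilde\eta\|_1\ge\tau kd/2,\qquad\|\tilde\eta\|_2\le4a\sqrt k,\qquad\#\{i:\mathbf e_i'\eta\le0\}\ge k/2 .
$$
By Cantelli's inequality, the first condition fails with probability at most
$$\frac{1-2/\pi}{1-2/\pi+kd(\sqrt{2/\pi}-1/2)^2}<0.81 .$$
By Markov's inequality, the second fails with probability at most $1/16$. The third is independent of the first two and has probability at least $1/2$. So the event has probability at least $1/16$. On this event, fix any tuning with $\mu\le1$ and any global minimizer.

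Suppose first that $\lambda>a/4$, and take $i$ with $\mathbf e_i'\eta\le0$. Let $f_i^g=\mathbf e_i'\mathbf Z\hat\beta^g$. If $f_i^g>0$, then model $g$ has a positive coefficient on some copy of $\mathbf e_i$. Stationarity in that coefficient gives $a+\mathbf e_i'\eta-f_i^g\ge\lambda$. Thus $f^g_i\le3a/4$ for every $g$. There are at least $k/2$ such $i$, so $\mathcal E(\hat B)\ge ka^2/64$.

Suppose now that $\lambda\le a/4$. The cube vectors are orthogonal to the other columns, and both penalties are sums over variables. Hence the coefficients of the cube vectors minimize a separate objective,
$$
\operatorname{av}\big(\tfrac12\|f^g\|_2^2-\tilde\eta'f^g\big)+\frac1G(\text{penalties on these coefficients}), \tag{15}
$$
where $f^g$ is the restriction of $\mathbf Z\beta^g$ to the block coordinates.

For comparison, let each model use, in each block, its own copy of the cube vector with the signs of $\tilde\eta$, with coefficient $t=a/8$. This incurs no diversity penalty, and (15) equals
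$$
\frac{k(1+\mu)t^2}2+k\lambda t-\frac{t\|\tilde\eta\|_1}{\sqrt d}\le k\Big(t^2-\frac{at}4\Big)=-\frac{ka^2}{64}.
$$
At the minimizer, (15) is at least $-\|\tilde\eta\|_2\|\operatorname{av}f^g\|_2$. It follows that $\|\operatorname{av}f^g\|_2\ge a\sqrt k/256$. The true signal vanishes on the block coordinates, so $\mathcal E(\hat B)\ge2^{-17}ka^2$.

In both cases, (14) gives $\mathcal E(\hat B)\ge c\psi(G)$. ∎
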